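# WHEN IS THE POWER-TRANSFORMED PROGRAM A CONCAVE PROGRAM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujiwara showed that applying $y\mapsto 1-y^{-q}$ to the objective and the constraints can close the duality gap of a program without making it concave. We ask whether the transformed program is concave in other coordinates. The data are smooth and positive. The feasible set, possibly cut off at a level of the objective, is compact, connected and not a single point.

Suppose that second order sufficiency and strict complementarity hold at every Fritz John point of this set, for every tighter right-hand side. Then there is an explicit threshold $q^*<\infty$ with two properties. For $q>q^*$, one diffeomorphism makes the set convex and all transformed functions strongly concave. For $q<q^*$, saddle point duality fails at some right-hand side.

With one constraint, strict complementarity is not needed. With two, the statement is false without it. With six, duality can hold for all large $q$ although no homeomorphism and no increasing transformations make the program concave.

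AMS (MOS) Subject Classification: 90C26, 90C30, 90C46

Key Words: Morse Program, Power Transformation, Hidden Convexity, Global Duality

## SIGNIFICANCE AND EXPLANATION

Rescaling the values of the functions in a program can produce duality relations usually associated with concavity. We give conditions under which the rescaled program is an ordinary concave program written in curved coordinates. Examples show that this explanation can fail when a multiplier is allowed to vanish.

## 1. Introduction

Consider the program

$$\text{(P)}\qquad \text{maximize }\{f(x)\text{ subject to } g(x)\ge b\},$$

where $x\in R^n$, $g=(g_1,\dots,g_m)$, and the functions are smooth and positive. Fujiwara [8] replaced each function value $y$ by $1-y^{-q}$. For Morse programs satisfying further assumptions, he obtained a duality theorem when $q$ is large. Closely related results were later proved for the $p$-th power Lagrangian (Li [15], Li and Sun [16]). The transformed program need not be concave, and for this reason Fujiwara distinguished his method from concave transformability (Avriel [1], Ben-Tal [2]).

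Lagrangian duality, however, is unaffected by a change of the variable $x$. So we may ask: *is the transformed program concave after a change of variables, and does this happen at the same exponent at which duality appears?*

For a single proper function, the global Morse lemma turns a unique nondegenerate extremum into a quadratic (see Grüne, Sontag and Wirth [10], and Boumal, Criscitiello and Rebjock [4]). The difficulty for a program is that one change of variables must serve all $m+1$ functions. Such a change implies invexity (Craven [5]; see also Heal [12]). Under the name of hidden convexity, its existence is the hypothesis of the algorithms of Fatkhullin, He, Lan and Wolf [7], who also show that separate changes for $f$ and $g$ leave the problem NP-hard. Obstructions to convexifying a Pareto set by transforming values were found by Kannai and Mantel [13]. We know of no earlier result that produces a common global change of variables from second order conditions at the Fritz John points.

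We work on a compact connected part $X$ of the feasible set, with more than one point. We assume the second order condition at all Fritz John points in $X$, for all right-hand sides $y\ge b$. This defines a threshold $q^*$, above which duality holds (Theorem 3.4).

Our main result assumes in addition either strict complementarity at these points or $m=1$. Then for every $q>q^*$ the transformed program is strongly concave in suitable global coordinates on $X$ (Theorem 5.1). For $q<q^*$ duality fails (Theorem 6.1). Thus duality and concavity have the same threshold. The additional assumption cannot be dropped (Theorem 7.1).

The proof first constructs coordinates near the set of Fritz John points. The rest of $X$ is then compressed into a thin convex shell around that set.

## 2. Definitions and Notation

Let $\Omega\subseteq R^n$ be open and $m\ge1$. Put $g_0:=f$, and let $g_0,\dots,g_m$ be positive $C^\infty$ functions on $\Omega$. Given $b_0>0$ and $b>0$, let

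$$X:=\{x\in\Omega\mid f(x)\ge b_0,\ g(x)\ge b\}.$$

If the feasible set is compact, a small $b_0$ makes $X$ the whole feasible set. For $y\ge b$, let $(P_y)$ be the problem of maximizing $f$ over $\{x\in X\mid g(x)\ge y\}$.

**Definition** (critical pair). A pair $(x,u)\in X\times R^{m+1}_+$ with $u\neq0$ is *critical* if $\sum_0^m u_i\nabla g_i(x)=0$. The set of such $x$ is denoted by $\Sigma$.

Thus $\Sigma$ consists of the Fritz John points of the programs $(P_y)$; it is the Pareto critical set of Smale [17]. By Gordan's theorem, $x\in X$ lies outside $\Sigma$ exactly when some direction increases all the $g_i$ to first order. We use the following assumptions.

(A1): $X$ is compact and connected, and has more than one point.

(A2): At every critical pair, $\sum_0^m u_i\nabla^2g_i(x)$ is negative definite on $\{v\mid \nabla g_i(x)^Tv=0\text{ whenever }u_i>0\}$.

(A3): At every critical pair, $u_1,\dots,u_m>0$.

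All constraints of $(P_y)$ are active at $x$ when $y=g(x)$. So (A2) and (A3) correspond to the conditions (SOSC) and (SCS) of a Morse program in [8]. Here they are required at all Fritz John points and all tighter right-hand sides. The case $u_0=0$ is allowed.

For real $q$, let $T_q(y):=(1-y^{-q})/q$, with $T_0:=\log$. For $q>0$ this is a multiple of the transformation in [8], while $T_{-1}(y)=y-1$. We write

$$h_i:=T_q(g_i),\qquad \beta_i:=T_q(b_i),\qquad h:=(h_0,\dots,h_m),\qquad L_\lambda:=\sum_0^m\lambda_ih_i .$$

A *multiplier* of $x\in X$ is a nonzero $\lambda\ge0$ with $\nabla L_\lambda(x)=0$. Multipliers correspond to critical pairs through $\lambda_i=u_ig_i(x)^{q+1}$, and then $\nabla^2L_\lambda(x)$ equals

$$H_q(x,u):=\sum_0^m u_i\Big(\nabla^2g_i(x)-\frac{q+1}{g_i(x)}\nabla g_i(x)\nabla g_i(x)^T\Big).$$

**Definition** (critical exponent).

$$q^*:=\inf\{q\mid H_q(x,u)\text{ is negative definite at every critical pair}\}.$$

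We compare two properties.

$(D_q)$: Whenever $y\ge b$ and $g(x)>y$ for some $x\in X$, there is $v\in R^m_+$ such that

$$\max_X\Big\{h_0+\sum_1^m v_i\big(h_i-T_q(y_i)\big)\Big\}=\max\{h_0(x)\mid x\in X,\ g(x)\ge y\}.$$

$(C_q)$: There is a $C^\infty$ diffeomorphism $\Psi$ from a neighborhood of $X$ onto an open subset of $R^n$ such that $\Psi(X)$ is convex and every $h_i\circ\Psi^{-1}$ has negative definite Hessian on $\Psi(X)$.

A set is *locally convex* if it meets a small ball about each of its points in a convex set. We use the Tietze–Nakajima theorem [18]: a closed, connected, locally convex subset of $R^k$ is convex.

## 3. Global Duality Theorem

In this section only (A1) and (A2) are assumed. The arguments are of a familiar kind, but we need their conclusions on all of $\Sigma$.

**Lemma 3.1** *We have $q^*<\infty$. If $q>q^*$ and $\lambda$ is a multiplier of $x$, then*

$$\nabla^2L_\lambda(x)\text{ is negative definite.}\tag{3.2}$$

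*proof* The matrix $H_q$ is nonincreasing in $q$. At any one critical pair, (A2) and Debreu's lemma [6] make it negative definite for some $q$. The same $q$ works at nearby pairs, and the pairs with $\sum u_i=1$ form a compact set. QED

Fix $q>q^*$ until the end of section 5. We say that $x'$ *dominates* $x$ if $h(x')\ge h(x)$.

**Lemma 3.3**

(a) *If $\lambda$ is a multiplier of $x$, then $x$ is the unique maximizer of $L_\lambda$ on $X$. In particular, no other point dominates $x$.*

(b) *$\Sigma$ is compact and connected.*

(c) *Every point of $X$ is dominated by a point of $\Sigma$.*

*proof* Fix any nonzero $\lambda\ge0$ and write $L=L_\lambda$. Call $x\in X$ *stationary* if no direction increases, to first order, both $L$ and all those $h_i$ with $h_i(x)=\beta_i$. Maximizers of $L$ on $X$ are stationary, and so are points with multiplier $\lambda$.

At a stationary point $x$, Gordan's theorem gives a multiplier $\alpha\lambda+\mu$ with $\alpha\ge0$, $\mu\ge0$, and $\mu_i=0$ whenever $h_i(x)>\beta_i$. Hence $x\in\Sigma$. By (3.2), every $x'\in X\setminus\{x\}$ near $x$ satisfies

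$$\alpha\big(L(x')-L(x)\big)\le L_{\alpha\lambda+\mu}(x')-L_{\alpha\lambda+\mu}(x)<0 .$$

So $x$ is a strict local maximizer of $L$ on $X$.

Suppose $x_1\ne x_2$ are both stationary. Let $c$ be the supremum of the levels $t$ for which they lie in one component of $X\cap\{L\ge t\}$. A nested intersection of compact connected sets is connected. Hence a compact connected set $Z\subseteq X\cap\{L\ge c\}$ contains both points. No point of $Z_0:=Z\cap\{L=c\}$ is stationary, since such a point would be isolated in $Z$.

For each $p\in Z_0$, choose a vector $v_p$ and a ball about $p$ that avoids $x_1$ and $x_2$. We can arrange that $\nabla L^Tv_p>0$ on the ball, and that for each $i$ either $\nabla h_i^Tv_p>0$ on the ball or $h_i>\beta_i$ on the ball. Combine finitely many $v_p$ by nonnegative cutoff functions whose sum is positive on $Z_0$.

The resulting flow fixes $x_1$ and $x_2$, maps $X$ into itself, and does not decrease $L$. Its time-one map carries $Z$ to a compact connected set on which $L>c$. This contradicts the choice of $c$.

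Thus there is exactly one stationary point $x(\lambda)$, which proves (a). As the unique maximizer of $L_\lambda$, it depends continuously on $\lambda$. So $\Sigma$ is a continuous image of a simplex, which proves (b).

For (c), maximize $\sum h_i$ over the points dominating the given one. At a maximizer no direction increases all the $h_i$. QED

**Theorem 3.4** (Global Duality) *Under (A1) and (A2), $(D_q)$ holds for every $q>q^*$.*

*proof* A solution $x$ of $(P_y)$ has a Fritz John multiplier $\lambda$, with $\lambda_i=0$ whenever $i\ge1$ and $g_i(x)>y_i$. By Lemma 3.3, $x$ maximizes $L_\lambda$ on $X$. The existence of a point with $g>y$ excludes $\lambda_0=0$. Take $v_i=\lambda_i/\lambda_0$. QED

## 4. Local Concavity Theorem

We now construct coordinates near $\Sigma$.

**Theorem 4.1** (Local Concavity) *Assume (A1), (A2), and either (A3) or $m=1$. For $q>q^*$ there is a diffeomorphism $\Psi_0$ from a neighborhood of $\Sigma$ onto an open subset of $R^n$ such that $\Psi_0(\Sigma)$ is convex and every $h_i\circ\Psi_0^{-1}$ has negative definite Hessian on $\Psi_0(\Sigma)$.*

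One case is immediate. Suppose $m=1$ and both gradients vanish at some $x\in X$. Then every nonzero $\lambda\ge0$ is a multiplier of $x$, so $\Sigma=\{x\}$ by Lemma 3.3. By (3.2) the identity map serves as $\Psi_0$. In this case $H_q$ does not depend on $q$, and $q^*=-\infty$. We exclude this case for the rest of the section.

**Lemma 4.2** *The Jacobian $Dh$ has rank $m$ on $\Sigma$. Hence the multiplier of $x\in\Sigma$ is unique up to scale and, once normalized, is continuous in $x$.*

*proof* For $m=1$ the rank is as claimed. Assume (A3), and suppose that the left kernel of $Dh(x)$ contains a vector independent of the multiplier $\lambda$. Then it contains $\mu\ne0$ with $\sum\mu_i=0$ and $\mu_0\ge0$. Some $\mu_i$ with $i\ge1$ is negative. So for a suitable $t>0$, the multiplier $\lambda+t\mu$ violates (A3). Continuity follows from uniqueness and compactness. QED

For $\varepsilon>0$, define

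$$z_i:=h_i-\varepsilon h_0\quad(i=1,\dots,m),\qquad d:=(1,\varepsilon,\dots,\varepsilon),$$

so that $h=(0,z)+h_0d$.

If two points of $\Sigma$ have the same $z$, then one dominates the other. So $z$ is injective on $\Sigma$. Moreover, the range of $Dh$ at a point of $\Sigma$ is $\lambda^\perp$, and $\lambda^Td>0$. So $Dz$ has rank $m$ there.

**Proposition 4.3** *For small $\varepsilon>0$, the set $z(\Sigma)$ is convex.*

*proof* The set is compact and connected, which settles $m=1$. For $m\ge2$ we prove local convexity.

Normalize multipliers to lie in the hyperplane $\Pi:=\{\lambda\mid\lambda_1+\dots+\lambda_m=1\}$. Fix $\bar x\in\Sigma$ with multiplier $\bar\lambda\in\Pi$. By (3.2), the equation $\nabla L_\lambda(x)=0$ has a smooth local solution $x=\hat x(\lambda)$. (Hamada et al. [11] use this parametrization for strongly convex problems.) Put $Y(\lambda):=h(\hat x(\lambda))$. Then

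$$DY=A:=-Dh\,(\nabla^2L_\lambda)^{-1}Dh^T .$$

The matrix $A$ is positive semidefinite with kernel $R\lambda$ and range $\lambda^\perp$. It is therefore positive definite on directions tangent to $\Pi$. Differentiating $\lambda^TDY=0$ gives, in any coordinates on $\Pi$,

$$\lambda^TD^2Y(w,w)=-\dot\lambda^TA\dot\lambda<0\qquad(w\ne0),\tag{4.4}$$

where $\dot\lambda$ is the derivative of $\lambda$ in the direction $w$.

Since $\lambda^Td>0$, the map $\lambda\mapsto z(\hat x(\lambda))$ is a local diffeomorphism on $\Pi$. Use $z$ as a coordinate. By (A3) and Lemma 4.2, the set $z(\Sigma)$ is given near $z(\bar x)$ by

$$Y_i\ge\beta_i\quad(i=0,\dots,m),\qquad \lambda_0\ge0 .$$

As $Y=(0,z)+Y_0d$, the left side of (4.4) equals $(\lambda^Td)D^2Y_0(w,w)$. Hence $Y_0$ is concave in $z$, and so is each $Y_i=z_i+\varepsilon Y_0$.

It remains to show that $\{\lambda_0\ge0\}$ is locally convex in $z$ when $\bar\lambda=(0,\bar\mu)$. Its boundary is parametrized by

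$$\mu\longmapsto (Y_1,\dots,Y_m)(0,\mu)-\varepsilon Y_0(0,\mu)\mathbf 1,\qquad \textstyle\sum\mu_i=1,$$

where $\mathbf 1=(1,\dots,1)$. For $\varepsilon=0$ this map is an immersion with normal $\mu>0$. By (4.4), its second fundamental form with respect to this normal is negative definite.

The normalized critical pairs with $\lambda_0=0$ form a compact set. So for one small $\varepsilon>0$, and at all such pairs, the boundary has a normal $\nu>0$ with negative definite second fundamental form. The side into which $-\nu$ points is then locally convex.

Finally, $e_0=(1,0,\dots,0)$ lies in $\bar\lambda^\perp$. Hence $Aw=e_0$ for some $w$ tangent to $\Pi$, and $w_0=w^TAw>0$. Thus $w$ points into $\{\lambda_0>0\}$. Its image in the coordinate $z$ is $-\varepsilon\mathbf 1$, which has negative inner product with $\nu$. So $\{\lambda_0\ge0\}$ is the convex side. The Tietze–Nakajima theorem completes the proof. QED

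*proof of Theorem 4.1* By Proposition 4.3, $\Sigma$ is contractible. So the bundle $\operatorname{Ker}Dz$ has a continuous frame over $\Sigma$. By extending, smoothing and projecting it, we obtain a smooth frame $E_1,\dots,E_{n-m}$ of $\operatorname{Ker}Dz$ near $\Sigma$. Put

$$\xi_j:=\nabla h_0^TE_j,\qquad \Psi_0:=(z,\xi).$$

Let $\lambda$ be a multiplier of $x\in\Sigma$, and let $\kappa:=\lambda^Td>0$. Then

$$L_\lambda=\sum_1^m\lambda_iz_i+\kappa h_0,\tag{4.5}$$

so $\kappa\xi_j=\nabla L_\lambda^TE_j$ identically near $x$. It follows that $\xi(x)=0$ and

$$\kappa\,D\xi_j(x)E_k=E_k^T\nabla^2L_\lambda(x)E_j .$$

This matrix is nonsingular by (3.2), so $D\Psi_0(x)$ is nonsingular. Since $\Psi_0$ is injective on the compact set $\Sigma$, it is a diffeomorphism on a neighborhood of $\Sigma$. The image $\Psi_0(\Sigma)=z(\Sigma)\times\{0\}$ is convex.

Definiteness of a Hessian at a critical point does not depend on the coordinates. In the new coordinates the $z_i$ are linear. By (3.2) and (4.5), the Hessian of $h_0$ is therefore negative definite at $x$. The same holds for $h_i=z_i+\varepsilon h_0$. QED

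## 5. Global Concavity Theorem

**Theorem 5.1** (Global Concavity) *Assume (A1), (A2), and either (A3) or $m=1$. Then $(C_q)$ holds for every $q>q^*$.*

We identify a neighborhood $N$ of $\Sigma$ with its image under $\Psi_0$. Shrinking $N$, we may assume that it is convex and that all $\nabla^2h_i$ are negative definite on it.

There are finitely many open balls, with centers $a_j$ and radii $R_j$, that each contain $\Sigma$ and whose closures have intersection inside $N$. For large $k$, the function

$$r(x):=2\sum_j\exp\big(k(|x-a_j|^2-R_j^2)\big)-1$$

is negative on $\Sigma$. Its Hessian is positive definite, and $U:=\{r\le1\}$ is a compact subset of $N$.

Let $X':=X\setminus\{x\in N\mid r(x)<0\}$. This is a compact set disjoint from $\Sigma$. If it is empty, take $\Psi=\Psi_0$ and go to the last paragraph of the proof below.

**Lemma 5.2** *There is a compactly supported smooth vector field $V$ on $\Omega$ such that $Vh_i>0$ on $X'$ for all $i$, and $Vr=-1$ near $X'\cap U$.*

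*proof* At each $p\in X'$, some direction increases all the $h_i$. If $p\in X'\cap U$, let $p^*\in\Sigma$ dominate $p$ and choose the direction $p^*-p$. It increases every $h_i$ by strict concavity on $N$. It decreases $r$ because $r$ is convex and $r(p^*)<0\le r(p)$.

Patch these directions by a partition of unity, using neighborhoods disjoint from $U$ for the points outside $U$. Then multiply by a suitable positive function. QED

Let $\varphi_t$ be the flow of $V$. A trajectory starting at $x\in X'$ stays in $X'$ until it reaches $\{r=0\}$, because all the $h_i$ increase along it. It does so at a time $\tau(x)$ bounded by a constant $T$, because $Vh_0$ has a positive lower bound on $X'$.

The crossing is transversal, so $\tau$ extends smoothly to a neighborhood of $X'$. We have $\tau=r$ wherever $\tau<1$.

*proof of Theorem 5.1* Take a smooth convex function $B$ on $R$ with $B=0$ on $(-\infty,0]$ and $B(1)=1$. For constants $K>0$ and $0<\eta<1$ to be chosen, define

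$$\sigma(s):=-K^{-1}\log\big(1-B(s/\eta)\big),\qquad s<\eta .$$

The function $\sigma$ is convex, vanishes for $s\le0$, and tends to infinity as $s\to\eta$. Direct differentiation gives

$$\sigma''\ge K\sigma'^2 .\tag{5.3}$$

Let $\chi:R\to(-\infty,\eta)$ be the inverse of $s\mapsto s+\sigma(s)$. Define

$$\Psi(x):=\varphi_{\tau(x)-\chi(\tau(x))}(x)\ \text{ near }X',\qquad \Psi(x):=x\ \text{ where }r(x)<0 .$$

The two formulas agree where both apply. So $\Psi$ is a smooth map from a neighborhood of $X$ into $N$. Near $X'$ we have $r(\Psi(x))=\chi(\tau(x))$. Hence $\Psi$ has the smooth left inverse

$$p\longmapsto\varphi_{-\sigma(r(p))}(p),$$

and is a diffeomorphism onto an open set.

Where $r<0$, the Hessians are unchanged. Now let $p=\Psi(x)$ with $x\in X'$, and put $t=\sigma(r(p))\in[0,T]$. Write $\Gamma(p,t):=h_i(\varphi_{-t}(p))$, so that $h_i\circ\Psi^{-1}(p)=\Gamma(p,\sigma(r(p)))$. There are positive constants $a$, $M$ and $t_0$, independent of $K$, $\eta$ and $i$, with the following properties:

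- $Vh_i\ge a$ on $X'$, and hence $\Gamma_t(p,t)=-Vh_i(x)\le-a$;
- $\nabla^2r\succeq aI$ on $U$;
- the second derivatives of $\Gamma$ have norm at most $M$ on $U\times[0,T]$;
- $\Gamma_{pp}\preceq-aI$ on $U\times[0,t_0]$.

For a unit vector $v$, put $\rho:=\nabla r(p)^Tv$. The second derivative of $h_i\circ\Psi^{-1}$ in the direction $v$ is

$$\Gamma_{pp}(v,v)+2\sigma'\rho\,\Gamma_{tp}v+\Gamma_{tt}\sigma'^2\rho^2+\Gamma_t\big(\sigma''\rho^2+\sigma'\nabla^2r(v,v)\big).$$

This is at most

$$\Gamma_{pp}(v,v)+\frac a2+\Big(\frac{2M^2}{a}+M\Big)\sigma'^2\rho^2-a\sigma''\rho^2-a^2\sigma' .$$

Choose $K:=(2M^2/a+M)/a$. By (5.3), the bound becomes

$$\Gamma_{pp}(v,v)+\frac a2-a^2\sigma' .$$

If $t\le t_0$, this is at most $-a/2$. If $t>t_0$, convexity of $\sigma$ gives $\sigma'\ge t/r(p)\ge t_0/\eta$. The bound is then at most $M+a/2-a^2t_0/\eta$, which is negative for small $\eta$. So all the Hessians are negative definite on $\Psi(X)$.

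Near each of its points, $\Psi(X)$ is defined by the inequalities $h_i\circ\Psi^{-1}\ge\beta_i$, whose left sides are concave there. It is therefore locally convex. Being compact and connected, it is convex. QED

## 6. The Critical Exponent

**Theorem 6.1** *Assume (A1), (A2), and either (A3) or $m=1$. If $q<q^*$, then $(D_q)$ fails. Consequently no bijection of $X$ onto a convex set makes all the $h_i$ concave.*

*proof* Since $q^*>-\infty$, Lemma 4.2 applies. Take $q'$ with $q<q'<q^*$. There are a critical pair $(\bar x,\bar u)$ and a vector $v\ne0$ with $v^TH_{q'}(\bar x,\bar u)v\ge0$. By (A2), some $\bar u_i(\nabla g_i(\bar x)^Tv)^2$ is positive. Hence

$$v^TH_q(\bar x,\bar u)v>0.\tag{6.2}$$

Apply Theorem 5.1 with a large exponent, and consider a segment in $\Psi(X)$ ending at $\Psi(\bar x)$. By strict concavity, it provides points $x_k\to\bar x$ with $f(x_k)>b_0$ and $g(x_k)>b$. Choose $y^k\to g(\bar x)$ with $b<y^k<g(x_k)$, and let $p_k$ solve $(P_{y^k})$.

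Each $p_k$ lies in $\Sigma$ and in the interior of $X$. Every limit point of $(p_k)$ dominates $\bar x$, so $p_k\to\bar x$ by Lemma 3.3. The corresponding vectors $u^k$, suitably normalized, converge to $\bar u$.

If $(D_q)$ held, $p_k$ would be an interior maximizer of a transformed Lagrangian. By uniqueness of the multiplier, $H_q(p_k,u^k)$ would be negative semidefinite. This contradicts (6.2) for large $k$.

A bijection as in the statement would imply $(D_q)$ by Slater's theorem. QED

**Corollary 6.3** *Assume (A1), and either (A3) or $m=1$.*

(a) *$(C_q)$ holds for some $q$ if and only if (A2) holds.*

(b) *The untransformed functions can be made strongly concave as in $(C_{-1})$ if and only if, for every nonzero $u\ge0$, each critical point of $\sum u_ig_i$ in $X$ is a nondegenerate local maximum.*

*proof* Under $(C_q)$, the matrix $H_q$ is negative definite at every critical pair, because this property does not depend on the coordinates. This gives both necessity statements. Sufficiency in (a) is Theorem 5.1. In (b), the condition implies (A2), and compactness gives $q^*<-1$. QED

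## 7. Duality without Concavity

The programs in this section satisfy (A1) and (A2), so they have $(D_q)$ for all $q>q^*$. We write them without the additive constants that make the functions and the bounds positive near $X$.

**Theorem 7.1** *There are programs satisfying (A1) and (A2) with the following properties.*

(a) *$m=n=2$ and $q^*<-1$, but no bijection of $X$ onto a convex subset of $R^2$ makes $f,g_1,g_2$ concave.*

(b) *$m=n=3$, and $(C_q)$ fails for every $q$.*

(c) *$m=n=6$ and $g(x)=x$, but there is no continuous map $\pi$ from a convex subset of any Euclidean space onto $X$ for which all $g_i\circ\pi$ are quasi-concave.*

In (c) the constraint gradients are independent everywhere. The conclusion excludes every homeomorphism combined with any strictly increasing transformations.

*proof of (a)* Let $\delta=10^{-3}$, $\varepsilon=\delta/4$ and $\phi(s)=\delta+s^2$. On the $(s,t)$ plane put

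$$W_1:=\phi(s)\big(\varepsilon+(t-1)^2\big),\qquad W_2:=\phi(s)\big(\varepsilon+(t+1)^2\big),$$

$$f:=-s,\qquad g_j:=s-W_j,\qquad X:=\{f,g_1,g_2\ge-7\}.$$

The set $X$ is compact and contains the four points $(\pm1,\pm1)$. It is connected, since it projects onto an interval of values of $s$ and its sections are intervals containing $t=0$.

At a critical pair, $u_1+u_2>0$, and the Lagrangian has the form $cs-\phi(s)k(t)$ with $k>0$ and $k''>0$. Since $k'=0$ at the critical point, its Hessian there is $\operatorname{diag}(-2k,-\phi k'')$. Hence (A2) holds and $q^*<-1$.

Suppose a bijection as in (a) exists, and regard all functions as defined on its convex image. Then $s$ and $W_j=-(f+g_j)$ are convex, while $s-W_j$ is concave. So if $Z=\sum\theta_kZ_k$ is a convex combination of points where $W_j\le\gamma$, then

$$W_j(Z)\le\gamma,\qquad \Big|s(Z)-\sum\theta_ks(Z_k)\Big|\le\gamma.\tag{7.2}$$

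Write the images of $(\pm1,1)$ as $P\pm p$, and those of $(\pm1,-1)$ as $Q\pm p'$. By (7.2), $W_1\le2\varepsilon$ on the segment $[P-p,P+p]$, and $W_2\le2\varepsilon$ on $[Q-p',Q+p']$. Also $|s(P)|,|s(Q)|\le2\varepsilon$. The two segments are disjoint, because $W_1+W_2\ge2\phi\ge2\delta$.

The inequalities $W_1\le2W_2+8\phi$ and $W_2\le2W_1+8\phi$ give $W_1(Q),W_2(P)\le10\delta$. Put $e:=Q-P$. Then (7.2) gives

$$W_1\le10\delta,\quad |s-\alpha|\le11\delta\qquad\text{at }P+\theta e+\alpha p,\quad \theta\ge0,\ |\alpha|\le1-\theta;$$

$$W_2\le10\delta,\quad |s-\alpha'|\le11\delta\qquad\text{at }P+\theta e+\alpha'p',\quad |\alpha'|\le\theta\le1.$$

At a point common to these two triangles, $2\phi\le20\delta$, and so $|s|\le3\sqrt\delta$.

In the plane there is a relation $\gamma e+\alpha p=\alpha'p'$ with $\max(|\alpha|,|\alpha'|,|\gamma|)=1$. The point

$$P+\Big(\frac12+\frac\gamma4\Big)e+\frac\alpha4p=P+\frac12e+\frac{\alpha'}4p'$$

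lies in both triangles. Hence $|\alpha|,|\alpha'|\le4(3\sqrt\delta+11\delta)<1$, and we may take $\gamma=-1$. Then $P+\alpha p=Q+\alpha'p'$, although the segments are disjoint. QED

*proof of (b)* We use the well-known failure of interpolation in the order of symmetric matrices. For $(s,\xi)\in R\times R^2$, let $g_i:=\sigma_is-\xi^TA_i\xi$, where $\sigma=(1,1,-1,-1)$ and

$$A_0,A_1:=\tfrac34I\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2,A_3:=\tfrac34I\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $i\le1<j$, the matrix $A_i+A_j$ has eigenvalues $\frac32\pm\sqrt2>0$. So $X:=\{g_0,\dots,g_3\ge-1\}$ is compact. The curves $(t^2s,t\xi)$, $0\le t\le1$, show that it is connected.

At a critical pair, $u_0+u_1=u_2+u_3$. Hence $\sum u_iA_i$ is a nonzero nonnegative combination of the $A_i+A_j$, and is positive definite. So $\xi=0$, and (A2) holds.

Suppose $(C_q)$ holds. Consider the curve through the origin with velocity $(0,\xi)$ that is a uniformly traversed straight line in the new coordinates. Along it, $\ddot s(0)=2\xi^TS\xi$ for a fixed symmetric matrix $S$. Every $g_i$ has derivative zero along this curve at the origin. Concavity therefore gives $\sigma_iS\preceq A_i$.

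For $i=0,1$, testing on the coordinate axes gives $\operatorname{tr}S\le-\frac12$. For $i=2,3$, testing on the two diagonals gives $\operatorname{tr}S\ge\frac12$. This is a contradiction. QED

*proof of (c)* Two ideas are borrowed here. Nearly complementary convex sets force a hyperplane, as in Kunin, Lienkaemper and Rosen [14]. Straight arrangements are few, as in Goodman and Pollack [9].

(1) *A sign pattern.* For a large integer $N$, let

$$\mathcal A:=\{a\in\mathbb Z^3\mid a_1+a_2+a_3=0,\ |a_1|,|a_2|\le N\}.$$

Given row vectors $\ell_{jk}\in R^3$ for $j=1,2,3$ and integers $|k|\le2N$, let $M_a$ be the matrix with rows $\ell_{1a_1},\ell_{2a_2},\ell_{3a_3}$. Call $\omega:\mathcal A\to\{\pm1\}$ *straight* if the $\ell_{jk}$ can be chosen so that all leading principal minors of all $M_a$ are nonzero, and $\omega(a)=-1$ exactly when the three minors of $M_a$ are positive.

By Warren's theorem [19], $s\ge\nu$ polynomials of degree at most $3$ in $\nu$ variables have at most $(12es/\nu)^\nu$ sign patterns without zeros. Here $s=3(2N+1)^2$ and $\nu=9(4N+1)$. So only $2^{O(N\log N)}$ of the $2^{(2N+1)^2}$ functions $\omega$ are straight. Fix one that is not.

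(2) *The program.* Take a smooth function $\psi$ on $R^3$, supported in $\{|p|<4N\}$, with $\psi=\omega$ on $\mathcal A$. Put

$$F(p):=p_1+p_2+p_3+\eta\psi(p).$$

Choose $0<\eta<1$ so small that $\frac12\le\partial_jF\le2$ and $20N\eta\|\nabla^2\psi\|<1$ everywhere. On $R^6$, write $x_j=w_j+p_j$ and $x_{j+3}=w_j-p_j$ for $j=1,2,3$. Define

$$E(p):=|p|^2+\Lambda F(p)^2,\qquad f:=-E(p)-\Lambda'|w|^2,\qquad X:=\{f\ge-100N^2\}.$$

Choose $b$ so low that $x>b$ on $X$. Note that $|p|\le10N$ on $X$. Take $\Lambda$, and then $\Lambda'$, so large that

$$|F|<\eta/2\ \text{ and }\ |w_j|<\delta:=\eta/24\ \text{ on }X,\qquad 2\Lambda'>\max_{|p|\le10N}\|\nabla^2E\|.$$

Suppose $|p|\le10N$ and $\partial_jE(p)=0$ for some $j$. Then $|\Lambda F(p)|\le20N$, and so

$$\tfrac12\nabla^2E=I+\Lambda\nabla F\nabla F^T+\Lambda F\eta\nabla^2\psi\ \text{ is positive definite.}\tag{7.3}$$

The function $E$ has no critical points with $|p|>4N$. Thus $-f$ is proper, and all its critical points are nondegenerate minima. By the mountain pass theorem there is only one, so $X$ is connected and (A1) holds.

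At a critical pair we may take $u_0=1$. Then $u_j-u_{j+3}=\partial_jE$. If some $\partial_jE$ vanishes, $\nabla^2f$ is negative definite by (7.3). Otherwise one of $u_j,u_{j+3}$ is positive for each $j$. The directions $(\dot p,\dot w)$ in (A2) then satisfy $|\dot w|=|\dot p|$, and $\nabla^2f$ is negative definite on them by the choice of $\Lambda'$. So (A2) holds.

Since $F(a)=\eta\omega(a)$ and $0<\partial_jF\le2$, every point of $X$ satisfies, for each $a\in\mathcal A$,

$$p\ge a-2\delta\mathbf 1\ \Rightarrow\ \omega(a)=-1,\qquad p\le a+2\delta\mathbf 1\ \Rightarrow\ \omega(a)=1.\tag{7.4}$$

(3) *The obstruction.* Suppose $\pi$ exists. The three points with $w=0$ and

$$p=(6N,-3N,-3N),\quad(-3N,6N,-3N),\quad(-3N,-3N,6N)$$

lie in $X$. Choose preimages $P_1,P_2,P_3$. Regard $x$ as a function on the standard triangle through $\theta\mapsto\pi(\sum\theta_iP_i)$.

For each $j$ and $k$, the sets $\{x_j\ge k+\delta\}$ and $\{x_{j+3}\ge-k+\delta\}$ are compact and convex. They are disjoint because $w_j<\delta$. Choose a linear form $\ell_{jk}$ that is positive on the first and negative on the second. Then

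$$\ell_{jk}\theta\ge0\ \Rightarrow\ p_j>k-2\delta,\qquad \ell_{jk}\theta\le0\ \Rightarrow\ p_j<k+2\delta .$$

Strict separation persists under small changes of the forms, so we may assume that all the minors in step (1) are nonzero.

The $j$-th vertex lies in the first set, and the other two vertices lie in the second. Hence every $M_a$ has negative off-diagonal entries. By the Perron–Frobenius theorem, $M_a\theta=\mu\theta$ for some $\theta>0$ in the triangle, where $\mu$ is the least real eigenvalue of $M_a$. By (7.4), $\mu>0$ exactly when $\omega(a)=-1$.

For a matrix with nonpositive off-diagonal entries, the real eigenvalues are all positive exactly when the leading principal minors are all positive ([3], Chapter 6, Theorem 2.3). So $\omega$ is straight, a contradiction. QED

**Remark 7.5** We have not decided whether (A1) and (A2) imply $(C_q)$ for *some* $q$ when $m=2$, or whether six is the least number of constraints in (c). No claim is made at $q=q^*$. The compression in section 5 may be severe, and we give no useful bound on the condition number of $\Psi$.
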